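# Data-dependent kernels in nearly-linear time: an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a simpler proof of the theorem of Lever, Diethe and Shawe-Taylor (2011) that their data-dependent kernels can be approximated in nearly-linear time. The original argument depends on a multilevel linear solver, analysed through matrix concentration and recursive Chebyshev iteration. We replace it by one randomized iteration on one spanning tree, whose convergence is proved by completing a square. The only substantial result we quote is the construction of a low-stretch spanning tree. The running time is slightly better than the original one.

## 1 Introduction

The semi-supervised kernel of Sindhwani et al. (2005) adapts a base kernel to $n$ data points through a regularization matrix $Q$, at a cost cubic in $n$. Lever et al. (2011) introduced a variant which needs only an $\hat n\times\hat n$ principal submatrix of the pseudoinverse $Q^+$. Their main result (Theorem 4.2 there) concerns a symmetric diagonally dominant (SDD) matrix $Q$ with $s\ge n$ non-zero entries. It approximates the submatrix to accuracy $\epsilon$ in expected time

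$$O\big(\hat n s\log n\,(\log\log n)^2\log\tfrac1\epsilon+\hat n^2n\big).\tag{1}$$

Almost all the work in their proof is done by the solver of Koutis et al. (2011). That solver starts from a low-stretch spanning tree and builds a chain of graphs by alternating sparsification and elimination. It controls the chain by matrix concentration, and runs a Chebyshev iteration recursively along it.

Simpler solvers have since been found, but they are too slow to give (1). In place of $\log n$, Kelner et al. (2013) need $\log^2n$, Lee and Sidford (2013) need $\log^{3/2}n$, and Kyng and Sachdeva (2016) need $\log^3n$. The faster solvers of Cohen et al. (2014) and Jambulapati and Sidford (2021) keep the recursion and add further machinery.

We show that the tree alone is enough. With a tree as preconditioner, a full gradient costs $O(s)$ and a correction along one random edge costs $O(\log n)$. We therefore follow each gradient by about $s/\log n$ corrections. One inequality (Lemma 3.1) shows that $O(\log n\sqrt{\log\log n})$ such passes halve the error, and the same inequality justifies a stopping test.

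The step from linear systems to the kernel also becomes shorter. Lever et al. form a Gram matrix of approximate solutions and expand its error into three terms. We read the entries directly from the solutions and apply Cauchy–Schwarz once, which also removes the term $\hat n^2n$.

The error bound printed by Lever et al. is missing a square root. We prove the bound that their argument establishes, for every SDD matrix. Section 4.1 explains the correction and gives the cost of meeting the printed bound.

### 1.1 Preliminaries

For positive semi-definite $M$ we write $\langle u,v\rangle_M=u^\top Mv$ and $\|v\|_M^2=\langle v,v\rangle_M$. The Euclidean norm is $\|\cdot\|$ and the standard basis is $\{\mathbf e_i\}$. For matrices, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_\infty$ is the largest absolute entry. A symmetric $Q$ is SDD if $Q_{ii}\ge\sum_{j\ne i}|Q_{ij}|$ for all $i$.

As in the original analysis, we count exact arithmetic operations and assume $s\ge n$. Logarithms in running times are taken to be at least $1$. Only running times are random: the error bounds in our theorems hold for every output.

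## 2 Review of data-dependent kernels and spanning trees

Let $K$ be a kernel on $\mathcal X$, let $x_1,\dots,x_n$ be the sample, and let $x_{s_1},\dots,x_{s_{\hat n}}$ be a subsample. Put

$$G=(Q^+_{s_is_j})_{ij},\qquad \hat K=(K(x_{s_i},x_{s_j}))_{ij},\qquad \hat k_x=(K(x_{s_i},x))_i .$$

With $\hat Q=G^+$ and $\eta>0$, the kernel of Lever et al. is

$$\breve K(x,x')=K(x,x')-\eta\,\hat k_x^\top(I+\eta\hat Q\hat K)^{-1}\hat Q\,\hat k_{x'}.\tag{2}$$

The task is to approximate $G=\hat Q^+$. Its columns come from linear systems in $Q$, and these reduce to systems on graphs.

Consider a connected graph with $\nu\ge2$ vertices, $m$ edges and weights $w_e>0$, and fix a root. For $e=\{i,j\}$ let $a_e=\sqrt{w_e}(\mathbf e_i-\mathbf e_j)$, with the root coordinate deleted. Given a spanning tree $\mathcal T$, define the *grounded Laplacians*

$$L=\sum_e a_ea_e^\top,\qquad T=\sum_{e\in\mathcal T}a_ea_e^\top,\qquad\text{so that }0\prec T\preceq L.$$

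The *stretch* of $e$ is $w_e\sum_f1/w_f$, where $f$ runs over the tree path joining the ends of $e$. Because resistances in series add, it equals $a_e^\top T^{-1}a_e$ (see Spielman and Woo, 2009).

**Theorem 2.1** (Abraham and Neiman, 2019). *A spanning tree for which the stretches of all edges sum to $O(m\log\nu\log\log\nu)$ can be found in time $O(m\log\nu\log\log\nu)$.*

A positive definite system whose sparsity pattern is a forest can be solved in linear time by eliminating leaves. This applies in particular to $T$. We also use two known elementary facts, both proved in the Appendix. The first is a matrix form of the data structure of Kelner et al. (2013); see also Tufo and Fischer (2001) and Schaub et al. (2017).

**Lemma 2.2.** *In time $O(\nu\log\nu)$ one can compute a square matrix $F$ with $T^{-1}=F^\top F$ and $O(\log\nu)$ non-zero entries in each column.*

The second is the reduction of Gremban (1996). Call $z$ an *$\epsilon$-solution* for $(M,b)$ if

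$$z\in\operatorname{im}M\qquad\text{and}\qquad\|z-M^+b\|_M\le\epsilon\|M^+b\|_M .$$

**Lemma 2.3.** *For SDD $Q$ and any $b\in\mathbb R^n$, finding an $\epsilon$-solution reduces in time $O(s)$ to finding $\epsilon$-solutions for grounded Laplacians of connected graphs with at most $2n$ vertices and $O(s)$ edges in total.*

## 3 A direct method for solving the linear systems

Fix the tree of Theorem 2.1 and set

$$\sigma_e=1+a_e^\top T^{-1}a_e,\qquad \tau=\sum_e\sigma_e,\qquad N=\Big\lceil\frac m{\log_2\nu}\Big\rceil,\qquad \rho=\frac N\tau .$$

Then $\rho\le1$ and $1/\rho=O(\log^2\nu\log\log\nu)$.

A **pass** takes a residual $r$, a starting vector $u_0$ and a number $\alpha\ge1$. It computes $g=(\alpha/\tau)T^{-1}r$. For $t=1,\dots,N$ it then draws an independent edge $e_t$, equal to $e$ with probability $\sigma_e/\tau$, and sets

$$v_t=u_{t-1}+g,\qquad c_t=\frac{a_{e_t}^\top v_t}{\sigma_{e_t}},\qquad u_t=v_t-c_tT^{-1}a_{e_t}.\tag{3}$$

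It returns $u_N$ and the average $\bar v=\frac1N\sum_tv_t$.

The ingredients have a history. Combining an occasional full gradient with stochastic corrections is variance reduction (Johnson and Zhang, 2013). Our way of linking passes is a variant, for quadratics, of the accelerated method of Zhou et al. (2018), which simplifies that of Allen-Zhu (2017). The last step in (3) is a damped randomized Kaczmarz projection (Strohmer and Vershynin, 2009). Sampling single edges by stretch follows Kelner et al. (2013), and representing the iterates implicitly follows them and Lee and Sidford (2013). Our contribution is the short analysis below, and the observation that this choice of $N$ attains (1) without a chain of graphs.

**Lemma 3.1.** *With $d=L^{-1}r$, a pass satisfies*

$$\mathbb E\|u_N-d\|_T^2+\frac1\tau\sum_{t=1}^N\mathbb E\|v_t-(\alpha+1)d\|_L^2\ \le\ \|u_0-d\|_T^2+\rho(\alpha^2+1)\|d\|_L^2.\tag{4}$$

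*Proof.* Since $Tg=(\alpha/\tau)Ld$,

$$\|v_t-d\|_T^2-\|u_{t-1}-d\|_T^2=2\langle g,v_t-d\rangle_T-\|g\|_T^2\le\frac{2\alpha}\tau\langle d,v_t-d\rangle_L .$$

If $e_t=e$ then, since $a_e^\top T^{-1}a_e\le\sigma_e$,

$$\|u_t-d\|_T^2-\|v_t-d\|_T^2\le-2c_ta_e^\top(v_t-d)+c_t^2\sigma_e=\frac{2(a_e^\top v_t)(a_e^\top d)-(a_e^\top v_t)^2}{\sigma_e}.$$

Given the earlier draws, the last expression has mean $\frac1\tau\big(2\langle v_t,d\rangle_L-\|v_t\|_L^2\big)$. Adding this to the first bound and completing the square gives

$$\frac1\tau\Big((\alpha^2+1)\|d\|_L^2-\|v_t-(\alpha+1)d\|_L^2\Big).$$

Take expectations and sum over $t$. □

To approximate $z^*=L^{-1}b$ we keep an estimate $z$ and an auxiliary vector $y$. We run a pass with $r=b-Lz$ and $u_0=y-z$, and replace $(y,z)$ by

$$y'=z+u_N,\qquad z'=z+\frac{\bar v}{\alpha+1}.$$

A **round** starts with $y=z$ and performs this update for $\alpha=1,\frac32,2,\dots,\lceil4/\sqrt\rho\,\rceil$ in turn.

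**Corollary 3.2.** *A round multiplies $\mathbb E\|z-z^*\|_L^2$ by at most $1/4$.*

*Proof.* Here $d=z^*-z$, so (4) and convexity give

$$\mathbb E\Big[\|y'-z^*\|_T^2+\rho(\alpha+1)^2\|z'-z^*\|_L^2\Big]\le\|y-z^*\|_T^2+\rho(\alpha^2+1)\|z-z^*\|_L^2 .$$

These inequalities chain, because $(\alpha+\frac12)^2+1\le(\alpha+1)^2$. In the first pass the right side is at most $3\|z-z^*\|_L^2$, since $T\preceq L$ and $\rho\le1$. In the last pass $\rho(\alpha+1)^2\ge16$. □

### 3.1 Certifying the error

Corollary 3.2 gives convergence in mean square. To make every output correct we need a computable upper bound on the error, and one more pass supplies it. As in Kelner et al. (2013), the certificate is a flow.

**Lemma 3.3.** *Run a pass with $u_0=0$ and $\alpha=1$. Put $\phi_e=\sum_{t:\,e_t=e}c_t$ and $\beta=(\|u_N\|_T+\|\phi\|)/\rho$. Then, with $d=L^{-1}r$,*

$$\beta\ge\|d\|_L\ \text{ always},\qquad\text{and}\qquad\mathbb E\beta\le11\|d\|_L/\rho.$$

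*Proof.* By homogeneity assume $\|d\|_L=1$. Summing (3) gives $\rho r=Tu_N+\sum_e\phi_ea_e$. Multiplying by $d^\top$ and applying Cauchy–Schwarz gives $\rho\le\|u_N\|_T+\|\phi\|$, which is the first claim.

The right side of (4) is at most $3$. Hence $\mathbb E\|u_N\|_T\le1+\sqrt3$, and

$$S:=\frac1\tau\sum_t\mathbb E\|v_t\|_L^2\le2\cdot3+2\cdot4\rho\le14.$$

Given the earlier draws, the $t$-th increment of $\phi$ has mean $(a_e^\top v_t/\tau)_e$, of norm $\|v_t\|_L/\tau$. Its mean squared norm is at most $\|v_t\|_L^2/\tau$, because $\sigma_e\ge1$. So the sum of these conditional means has expected norm at most $\sqrt{\rho S}$, by Cauchy–Schwarz. The centred increments are uncorrelated, so their sum has expected norm at most $\sqrt S$. Thus $\rho\,\mathbb E\beta\le1+\sqrt3+2\sqrt{14}<11$. □

## 4 Complexity analysis

For $0<\epsilon\le\frac12$ write

$$C(\epsilon)=s\log n\,\sqrt{\log\log n}\,\big(\log\log n+\log\tfrac1\epsilon\big).$$

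This is $O(s\log n(\log\log n)^{3/2}\log\frac1\epsilon)$, so $\hat nC(\epsilon)$ lies within (1).

**Lemma 4.1.** *For SDD $Q$ and any $b$, an $\epsilon$-solution can be computed in expected time $O(C(\epsilon))$.*

*Proof.* By Lemma 2.3 it suffices to treat a grounded Laplacian $L$, and we may assume $b\ne0$. We first compute the tree, the matrix $F$, the sparse vectors $Fa_e$ and the numbers $\sigma_e=1+\|Fa_e\|^2$. This takes time $O(m\log\nu\log\log\nu)$.

*A pass costs $O(m)$.* Let $q_t=\sum_{j\le t}c_ja_{e_j}$. We maintain $Fq_t$ instead of $u_t$ and $v_t$, and use

$$a_e^\top v_t=a_e^\top u_0+t\,a_e^\top g-(Fa_e)^\top(Fq_{t-1}).$$

Drawing $e_t$ by binary search, computing $c_t$ and updating $Fq_t$ each cost $O(\log\nu)$. The $N$ steps therefore cost $O(m)$. The outputs

$$u_N=u_0+Ng-T^{-1}q_N,\qquad \bar v=u_0+\tfrac{N+1}2\,g-T^{-1}\sum_t\big(1-\tfrac tN\big)c_ta_{e_t}$$

need one tree solve each, as does $g$. Residuals also cost $O(m)$. A round thus costs $O(m/\sqrt\rho)=O(m\log\nu\sqrt{\log\log\nu})$.

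*Stopping.* Start from $z=0$. After each round compute $\beta\ge\|z-z^*\|_L$ by applying Lemma 3.3 to $r=b-Lz$, and stop if $\beta\le\frac\epsilon2\|z\|_L$. On stopping, $\beta\le\frac\epsilon2(\|z^*\|_L+\beta)$. Hence $\beta\le\epsilon\|z^*\|_L$, and $z$ is an $\epsilon$-solution.

If the test fails, then $\frac\epsilon2\|z^*\|_L\le\frac\epsilon2(\|z\|_L+\beta)<2\beta$. Imagine the rounds continuing indefinitely. After round $j$, Corollary 3.2 and Lemma 3.3 give $\mathbb E\beta\le11\cdot2^{-j}\|z^*\|_L/\rho$. By Markov's inequality the $j$-th test fails with probability at most $44\cdot2^{-j}/(\rho\epsilon)$. The expected number of rounds is therefore $O(\log\frac1{\rho\epsilon})=O(\log\log\nu+\log\frac1\epsilon)$. □

The main theorem follows.

**Theorem 4.2.** *Let $Q$ be an $n\times n$ SDD matrix, possibly singular, with $s\ge n$ non-zero entries. In expected time $O(\hat nC(\epsilon))$ one can compute a symmetric matrix $A$ such that, for all $i,j$,*

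$$|A_{ij}-G_{ij}|\le\epsilon\sqrt{G_{ii}G_{jj}}.\tag{5}$$

*Consequently $\|A-G\|_\infty\le\epsilon\max_iG_{ii}$ and $\|A-G\|_2\le\epsilon\sum_iG_{ii}$.*

*Proof.* For $v\in\operatorname{im}Q$, Cauchy–Schwarz gives

$$|v_i|=|\langle Q^+\mathbf e_i,v\rangle_Q|\le\sqrt{Q^+_{ii}}\;\|v\|_Q.\tag{6}$$

Compute an $\epsilon$-solution $z_j$ for each pair $(Q,\mathbf e_{s_j})$. Its error $v=z_j-Q^+\mathbf e_{s_j}$ has $\|v\|_Q\le\epsilon\sqrt{G_{jj}}$. By (6), $(z_j)_{s_i}$ is within $\epsilon\sqrt{G_{ii}G_{jj}}$ of $G_{ij}$. Take $A_{ij}=\frac12\big((z_j)_{s_i}+(z_i)_{s_j}\big)$. The spectral bound holds because the Frobenius norm dominates the spectral norm. □

Halving $\epsilon$ makes each inequality strict whenever its right side is non-zero.

### 4.1 The normalization of the error

Lever et al. print $\epsilon G_{ii}G_{jj}$ in (5), and correspondingly $G_{ii}^2$ in the two norm bounds. The cause is that their proof evaluates $\|Q^+\mathbf e_i\|_Q$ as $Q^+_{ii}$, whereas it is $\sqrt{Q^+_{ii}}$. With this repaired, their argument gives exactly the three bounds of Theorem 4.2.

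The printed bound is not invariant under scaling. Applied to $tQ$ as $t\to\infty$, it would give arbitrarily accurate entries of $Q^+$ at no additional cost. We do not claim this, and the original argument does not prove it. The printed inequalities do follow once the scale is accounted for.

**Corollary 4.3.** *Let $\Delta=\max(1,\max_iQ_{ii})$. The bounds*

$$|A_{ij}-G_{ij}|\le\epsilon G_{ii}G_{jj},\qquad\|A-G\|_\infty\le\epsilon\max_iG_{ii}^2,\qquad\|A-G\|_2\le\epsilon\sum_iG_{ii}^2$$

*can be achieved in expected time $O(\hat nC(\epsilon/(4\Delta)))$. This lies within (1) whenever $\log\Delta=O((\log\log n)^{3/2}\log\frac1\epsilon)$, and in particular when $\Delta$ is polylogarithmic in $n$.*

*Proof.* If $Q_{ii}=0$, then row $i$ vanishes and $Q^+_{ii}=0$. Otherwise take $v=Q\mathbf e_i$ in (6). Diagonal dominance gives $\|v\|^2\le2Q_{ii}^2$ and $\|Q\|_2\le2\Delta$, so $Q^+_{ii}\ge1/(4\Delta)$. Now apply Theorem 4.2 with accuracy $\epsilon/(4\Delta)$. □

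### 4.2 The kernel and higher order regularizers

We finish with counterparts of Theorems 4.3 and 4.4 of Lever et al., without their unspecified higher order terms. As there, the quantities used to set the accuracy $\delta$ are treated as given. Both proofs are in the Appendix.

**Theorem 4.4.** *Let $Q$ be SDD, let $G$ be positive definite, and let $\kappa=\sup_xK(x,x)<\infty$. Let $\lambda$ be the least eigenvalue of $G+\eta\hat K$, and put*

$$\gamma=\min\Big(\kappa,\frac{\eta\hat n\kappa^2}\lambda\Big),\qquad\delta=\min\Big(\frac12,\frac{\epsilon\lambda}{4\gamma\operatorname{tr}G}\Big).$$

*In expected time $O(\hat nC(\delta)+\hat n^3)$ one can construct $\breve K_A$ with $\sup_{x,x'}|\breve K_A(x,x')-\breve K(x,x')|<\epsilon$.*

**Theorem 4.5.** *Let $Q=R^p$, where $p$ is a positive integer and $R$ is SDD with $s$ non-zero entries. Put $\mu=\max(1,\|R^+\|_2)$ and $\delta=\epsilon/(4p\mu^p)$. In expected time $O(p\hat nC(\delta))$ one can compute $A$ with $\|A-G\|_\infty<\epsilon$.*

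Under the normalization $\|R\|_2\ge1$, the number $\mu$ is at most the condition number $\|R\|_2\|R^+\|_2$ used in the original statement.

## 5 Conclusions

The nearly-linear construction of data-dependent kernels needs neither sparsification nor recursive preconditioning. Given a low-stretch tree, inequality (4) yields both the rate of convergence and a stopping rule. Inequality (6) then turns the solutions into kernel entries.

## A Proofs

### A.1 Proof of Lemma 2.2

It suffices that the rows of $F$ form a $T$-orthonormal basis. The sparsity pattern of $T$ is a forest. Let $M$ be the block belonging to one component, and choose a vertex $c$ whose removal leaves pieces of at most half the size of that component.

The vector $M^{-1}\mathbf e_c/\sqrt{(M^{-1})_{cc}}$ has unit $M$-norm and is $M$-orthogonal to every vector vanishing at $c$. Take it, padded with zeros, as a row of $F$. Then delete row and column $c$ from $M$ and repeat on the pieces.

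There are $O(\log\nu)$ levels. At each level the rows have disjoint supports, and they are found in total time $O(\nu)$. □

### A.2 Proof of Lemma 2.3

Build a graph on $\{\pm1,\dots,\pm n\}$ with the following edges.

- For $i<j$ with $Q_{ij}<0$, include $\{i,j\}$ and $\{-i,-j\}$, each of weight $|Q_{ij}|$.
- For $i<j$ with $Q_{ij}>0$, include $\{i,-j\}$ and $\{-i,j\}$, each of weight $Q_{ij}$.
- Include $\{i,-i\}$ with weight $\frac12(Q_{ii}-\sum_{j\ne i}|Q_{ij}|)$ when this is positive.

Its Laplacian $\Lambda$ satisfies $\Lambda J=JQ$, where $J$ is the isometry $v\mapsto(v,-v)/\sqrt2$. As $\Lambda$ is symmetric, it also preserves $(\operatorname{im}J)^\perp$. Hence $\Lambda^+J=JQ^+$ and $JQJ^\top\preceq\Lambda$.

Let $y$ be an $\epsilon$-solution for $(\Lambda,Jb)$. Then $J^\top y\in\operatorname{im}Q$, because $J^\top\Lambda=QJ^\top$, and

$$\|J^\top y-Q^+b\|_Q\le\|y-JQ^+b\|_\Lambda\le\epsilon\|JQ^+b\|_\Lambda=\epsilon\|Q^+b\|_Q .$$

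To find $y$, treat each connected component separately, taking $y=0$ at isolated vertices. Subtract the mean from the right-hand side, which leaves the pseudoinverse solution unchanged. Find an $\epsilon$-solution of the grounded system, put $0$ at the root, and subtract the mean of the result. Adding constants does not change the Laplacian seminorm, and squared seminorms add over components. So $y$ is an $\epsilon$-solution. □

### A.3 Proof of Theorem 4.4

Put $M=G+\eta\hat K$. Then (2) reads $\breve K(x,x')=K(x,x')-\eta\hat k_x^\top M^{-1}\hat k_{x'}$. For $c=M^{-1}\hat k_x$, Cauchy–Schwarz for the kernel $K$ gives

$$(c^\top\hat k_x)^2\le\kappa\,c^\top\hat Kc\le(\kappa/\eta)\,c^\top\hat k_x.$$

Together with $\|\hat k_x\|^2\le\hat n\kappa^2$, this shows that $\eta\|M^{-1/2}\hat k_x\|^2\le\gamma$. In particular, if $\epsilon>\gamma$ then $K$ itself is accurate enough.

Otherwise compute $A$ by Theorem 4.2 with accuracy $\delta$, and define $\breve K_A$ by replacing $M$ with $A+\eta\hat K$. The matrix $E=M^{-1/2}(A-G)M^{-1/2}$ has $\|E\|_2\le\epsilon/(4\gamma)\le\frac14$. So $A+\eta\hat K$ is invertible, and

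$$|\breve K_A(x,x')-\breve K(x,x')|\le\gamma\|(I+E)^{-1}-I\|_2\le2\gamma\|E\|_2<\epsilon .$$

The inversion costs $O(\hat n^3)$. □

### A.4 Proof of Theorem 4.5

A $\delta$-solution $z$ for $(R,b)$ satisfies

$$\|z-R^+b\|\le\sqrt\mu\,\|z-R^+b\|_R\le\delta\mu\|b\|.$$

Start from $z^{(0)}=\mathbf e_{s_j}$, and let $z^{(l)}$ be a $\delta$-solution for $(R,z^{(l-1)})$. The errors $D_l=\|z^{(l)}-(R^+)^l\mathbf e_{s_j}\|$ obey

$$D_l\le\mu D_{l-1}+\delta\mu(D_{l-1}+\mu^{l-1}).$$

By induction, $D_p\le((1+\delta)^p-1)\mu^p\le2p\delta\mu^p<\epsilon$. Since $Q^+=(R^+)^p$, we obtain $A$ by reading off entries as in Theorem 4.2. This uses $p\hat n$ applications of Lemma 4.1. □
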